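# The sign-rank of a random sample of large-margin half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hatami, Hosseini, and Meng proved that the class of large-margin half-spaces in $\mathbb R^d$ has sign-rank exactly $d$. We determine how much of this dimension is present in a random sample of $N$ half-spaces and $N$ points.

- Let $N$ be superpolynomial and subexponential in $d$. If a half-space has, on average, $N^{\alpha}$ sample points outside its margin, then the sign-rank of the sample is $(\alpha+o(1))d$. For fixed $\alpha<1$, the VC dimension and the $\mathbb Z_2$-index of the same matrix are $O(1)$.
- For every superpolynomial $N$ and every margin, we find, up to $o(d)$, the dimension needed to represent most of the sampled half-spaces. Orthogonal projection attains it.
- For Gaussian data with arbitrary covariance, we prove an Eckart–Young theorem for sign-rank: the dimension needed to preserve the signs of the large inner products is governed, with a sharp constant, by the tail of the spectrum.

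The lower bounds follow from a robust form of the Borsuk–Ulam argument, based on Gromov's convex partition theorem.

## 1 Introduction

Consider the partial sign matrix on $\mathbf S^{d-1}\times\mathbf S^{d-1}$ given by
$$
\mathbb G^d_\gamma(x,y)=\begin{cases}\operatorname{sgn}\langle x,y\rangle & |\langle x,y\rangle|>\gamma\\ * & \text{otherwise.}\end{cases}
$$
We view its rows as half-spaces with margin $\gamma$ and its columns as data points. Hatami, Hosseini, and Meng [HHM22] showed that no embedding, linear or otherwise, represents this class by half-spaces in fewer than $d$ dimensions.

Their proof applies the Borsuk–Ulam theorem, and it needs a net of the sphere, which has exponentially many points. Data sets are usually much smaller, and an embedding can be fitted to the data after they have been seen. This leads to a question that, to our knowledge, has not been considered.

> *What is the sign-rank of a random $N\times N$ submatrix of $\mathbb G^d_\gamma$?*

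When $N=e^{o(d)}$, the sampled vectors are pairwise almost orthogonal, so the sample bears little resemblance to a sphere. The answer is nevertheless simple, provided that $N$ is superpolynomial in $d$.

> *If a row has $N^\alpha$ valid entries on average, then the sign-rank is $(\alpha+o(1))d$.*

For example, a sample with only $N^{0.01}$ valid entries per row already needs one percent of the ambient dimension, and one percent suffices. The optimal embedding is an orthogonal projection with $O(\log N)$ additional coordinates.

The last statement has a counterpart for data that are not isotropic. By the Eckart–Young theorem, the best low-rank approximation of a matrix in the least squares sense retains its principal components. Preserving only the signs of the large entries is a far weaker requirement, and for general matrices it can be met in much lower rank. We show that this freedom is of essentially no use for Gaussian data.

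> *For Gaussian data with a large margin, principal components are asymptotically optimal among all sign-preserving embeddings.*

The precise statements follow.

### 1.1 Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. The standard Gaussian measure on $\mathbb R^d$ is $\mu$. For a positive semidefinite matrix $\Sigma$, we write $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\cdots$ for its eigenvalues, $\|\Sigma\|_F$ for its Frobenius norm, and $\|z\|_\Sigma=\sqrt{\langle z,\Sigma z\rangle}$. An event holds *with high probability* if its probability tends to $1$ as $d\to\infty$.

### 1.2 Background

A *partial sign matrix* $A$ has entries in $\{-1,1,*\}$, and those different from $*$ are *valid*. Its *sign-rank* $\mathbf{rk}_\pm(A)$ is the least rank of a real matrix $L$ with $A_{ij}L_{ij}>0$ at all valid entries.

For a real matrix $B$ and $\theta\ge0$, let $\operatorname{sgn}_\theta(B)$ have entry $\operatorname{sgn}B_{ij}$ when $|B_{ij}|>\theta$, and $*$ elsewhere. The *approximate rank* $\mathbf{rk}_\theta(B)$ is the least rank of a matrix that differs from $B$ by at most $\theta$ in each entry. Thus
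$$
\mathbf{rk}_\pm(\operatorname{sgn}_\theta(B))\le\mathbf{rk}_\theta(B).\tag{1}
$$

**Definition 1.1** (Random sample). *Let $x_1,\dots,x_N,y_1,\dots,y_N$ be independent uniform points of $\mathbf S^{d-1}$. We denote by $\mathbb G^d_\gamma[N]$ the $N\times N$ matrix with entries $\mathbb G^d_\gamma(x_i,y_j)$.*

The equality $\mathbf{rk}_\pm(\mathbb G^d_\gamma)=d$ for $\gamma\in(0,1)$ [HHM22, Theorem 1.5] has been developed in several directions. Frick, Hosseini, and Vasileuski [FHV26] associated with each partial sign matrix a topological invariant, its *$\mathbb Z_2$-index* (see Section 5), which satisfies
$$
\mathrm{VC}(A)-1\le\operatorname{ind}(A)\le\mathbf{rk}_\pm(A)-1.\tag{2}
$$
They used it to find the sign-rank of Gap Hamming Distance up to lower-order terms. Chornomaz, Moran, and Waknine [CMW25] combined the Borsuk–Ulam theorem with convexity and introduced an approximate version of sign-rank. Bindua, Hatami, Karimi, and Robere [BHKR26] bounded that version from below for large-margin half-spaces. These results on half-spaces concern the whole sphere or the whole cube. A related sampling question has been studied for the chromatic number of Borsuk graphs in fixed dimension [KM20, AIMS26].

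### 1.3 Random samples of half-spaces

**Theorem 1.2** (Sign-rank of a random sample). *Let $d\to\infty$, let $d^{\omega(1)}\le N\le e^{o(d)}$, and let $\gamma=\gamma(d)\in[0,1)$. With high probability,*
$$
\mathbf{rk}_\pm(\mathbb G^d_\gamma[N])=\Big(1-\frac{\gamma^2d}{2\log N}\Big)_+d+o(d).
$$
*In particular, if the expected number of valid entries in a row is $N^{\alpha+o(1)}$ with $\alpha\in[0,1]$, then the sign-rank is $(\alpha+o(1))d$.*

Our next theorem places no upper bound on $N$, and so it also covers constant margins. It shows in addition that the lower bound survives the removal of most rows.

**Theorem 1.3** (Samples of any superpolynomial size). *Let $d\to\infty$, let $N\ge d^{\omega(1)}$, and let $\gamma=\gamma(d)\in[0,1)$. Put*
$$
\tau^2=1-N^{-2/d},\qquad\rho=\big(1-\gamma^2/\tau^2\big)_+.
$$
*For each fixed $\varepsilon\in(0,1)$, the following hold with high probability.*

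1. *Every set of at least $\varepsilon N$ rows of $\mathbb G^d_\gamma[N]$ has sign-rank at least $(\rho-\varepsilon)d$.*
2. *Some set of at least $(1-\varepsilon)N$ rows has sign-rank at most $(\rho+\varepsilon)d$, witnessed by a coordinate projection.*

*Remark 1.4.* Both restrictions on $N$ in Theorem 1.2 are needed. A matrix with at most $\Delta$ valid entries per row has sign-rank at most $2\Delta+1$ [AFR85], so the formula fails for $N=d^c$ and $0<\alpha<1/c$.

At the other end, fix $\gamma,\delta>0$ with $\gamma+2\delta<1$, and let $N=K^d$ for a large constant $K$. With high probability, the rows and the columns both form $\delta$-nets. Rounding to these nets shows that the sign-rank is at least $\mathbf{rk}_\pm(\mathbb G^d_{\gamma+2\delta})=d$. Since $\rho\le1-\gamma^2$, the removal of rows in Theorem 1.3(2) is also needed.

#### 1.3.1 VC dimension and the $\mathbb Z_2$-index

The sign-rank in Theorem 1.2 cannot be detected through Eq. (2).

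**Proposition 1.5.** *In the setting of Theorem 1.2, suppose that $\gamma^2d/(2\log N)\to1-\alpha$ for some $\alpha\in(0,1)$, and fix an integer $k>2/(1-\alpha)$. With high probability, every $k\times k$ submatrix of $\mathbb G^d_\gamma[N]$ contains a $*$, and*
$$\operatorname{ind}(\mathbb G^d_\gamma[N])\le2k-3.$$

The other standard tools also fall short in this range. Monochromatic rectangle bounds are at most $O(\log N)=o(d)$. Forster's method [For02] bounds the sign-rank by an inverse average margin, and here $1/\gamma=o(\sqrt d)$.

### 1.4 Dimension reduction

Let $x_1,\dots,x_M\sim\mathcal N(0,\Sigma_1)$ and $y_1,\dots,y_N\sim\mathcal N(0,\Sigma_2)$ be independent vectors in $\mathbb R^d$, and let $B_{ij}=\langle x_i,y_j\rangle$. Transposing if necessary, assume $M\ge N$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma_1\Sigma_2$. We normalize so that $\sum_k\lambda_k=1$, which gives each entry of $B$ variance $1$. Define
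$$
R(\theta)=\min\Big\{r\ge0:\ 2\log N\cdot\sum_{k>r}\lambda_k\le\theta^2\Big\}.
$$
This is the number of principal components after which the residual has standard deviation at most $\theta/\sqrt{2\log N}$.

**Theorem 1.6** (Eckart–Young theorem for sign-rank). *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that the following holds. If $d\ge2$, $M\ge N\ge3$, and $\theta\ge C\sqrt{\log d}$, then with probability at least $1-4/N$,*
$$
(1-\varepsilon)R\big((1+\varepsilon)\theta\big)-C\log N\ \le\ \mathbf{rk}_\pm(\operatorname{sgn}_\theta(B))\ \le\ \mathbf{rk}_\theta(B)\ \le\ R\big((1-\varepsilon)\theta\big)+C\log M.
$$
*The upper bound holds for every $\theta\ge0$.*

Thus Eq. (1) is essentially an equality for these matrices, and the theorem determines their approximate rank as well. For instance, take a flat spectrum, $d^{\omega(1)}\le M=N\le e^{o(d)}$, and a fixed $\beta\in(0,1)$. The least entrywise error of an approximation of rank at most $\beta d$ is then $(1+o(1))\sqrt{2(1-\beta)\log N}$ with high probability. Budzinskiy [Bud23] studied this error numerically for a closely related ensemble.

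The Johnson–Lindenstrauss lemma gives sign-rank $O(\gamma^{-2}\log N)$ for every $N\times N$ matrix that can be realized by unit vectors with margin $\gamma$ [BDES02, LMSS07]. The examples of [HHM22] match this at constant margin. For embeddings that must preserve distances, the lemma is tight in both parameters [LN17, AK17]. Taking $d=\lfloor\gamma^{-2}\log N\rfloor$ in Theorem 1.2 shows that random samples attain the bound for signs, with an explicit constant.

**Corollary 1.7.** *Let $N\to\infty$ and $\gamma\to0$ with $\gamma=N^{-o(1)}$, and let $d=\lfloor\gamma^{-2}\log N\rfloor$. With high probability, $\mathbb G^d_\gamma[N]$ has sign-rank $(\frac12+o(1))\gamma^{-2}\log N$.*

### 1.5 A robust Borsuk–Ulam bound

Let $Y\subset\mathbb R^d$ be finite and let $\theta\ge0$. A map $\psi:Y\to\mathbb R^r$ *realizes* $x\in\mathbb R^d$ if there is a *witness* $u\in\mathbb R^r$ such that
$$
\operatorname{sgn}\langle u,\psi(y)\rangle=\operatorname{sgn}\langle x,y\rangle\qquad\text{for all }y\in Y\text{ with }|\langle x,y\rangle|>\theta.
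$$
The argument of [HHM22] produces one $x$ that is not realized. We need this for most $x$, and for sets $Y$ that are far from being nets.

**Theorem 1.8** (Robust Borsuk–Ulam bound). *Let $1\le r\le d-2$, $\eta\in(0,1)$, $\theta\ge0$, and $b>0$. Let $Y\subset\mathbb R^d$ be a finite set of vectors of norm at most $b$, and let $\Sigma$ be positive semidefinite. Suppose that*
$$
\max_{y\in Y}|\langle z,y\rangle|\ge\|z\|_\Sigma\qquad\text{for all }z\in\mathbb R^d,\tag{3}
$$
$$
\Big(\theta+b\sqrt{2\log(d/\eta)}\Big)^2<\sum_{k>r+1}\lambda_k(\Sigma)-\sqrt{2/\eta}\,\|\Sigma\|_F.\tag{4}
$$

1. *For every $\psi:Y\to\mathbb R^r$, the vectors realized by $\psi$ have Gaussian measure at most $6\eta$.*
2. *Let $n\ge\max\{|Y|,d,11\}$, and let $g_1,\dots,g_M\sim\mu$ be independent. With probability at least $1-\exp(2nd^2\log n-2\eta^2M)$, every set of at least $7\eta M$ rows of $\operatorname{sgn}_\theta\big((\langle g_i,y\rangle)_{i\le M,\,y\in Y}\big)$ has sign-rank greater than $r$.*

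Part (1) is related to Gromov's waist inequality [Gro03], and to its versions for odd maps and for non-radial Gaussians due to Akopyan and Karasev [AkK18]. Those inequalities place a typical $x$ within distance about $\sqrt r$ of some point $z$ in a fixed fiber of a continuous map to $\mathbb R^r$. This allows $\langle x-z,y\rangle$ to be of order $\sqrt r$, whereas the threshold relevant to Theorem 1.2 is only $O(\sqrt{\log N})$.

We therefore work with the convex partition underlying Gromov's proof. By Carathéodory's theorem, only $r+1$ points of $Y$ matter on each part. Along these few directions, a typical point of the part differs from the barycenter by $O(\sqrt{\log d})$.

## 2 Proof of Theorem 1.8

### 2.1 Convex partitions

For $w\in\mathbf S^d$, let $H(w)=\{x\in\mathbb R^d:w_{d+1}+\sum_{i\le d}w_ix_i\ge0\}$. We use Gromov's partition theorem in the form proved by Klartag.

**Theorem 2.1** ([Gro03]; [Kla17, Theorem 3.1 and Proposition 3.2]). *Let $1\le\ell\le d-1$, let $\delta>0$, and let $D\subset\mathbb R^d$ be a closed ball centered at the origin. There are $m\ge1$ and $\ell$-dimensional subspheres $S_1,\dots,S_m\subset\mathbf S^d$ for which the family*
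$$\mathcal K=\{H(w_1)\cap\dots\cap H(w_m):w_i\in S_i\}$$
*has the following properties.*

1. *If the interior of $K\in\mathcal K$ meets $D$, then $K\cap D$ lies within distance $\delta$ of an $\ell$-dimensional affine subspace.*
2. *If $\mathcal I:\mathcal K\to\mathbb R^\ell$ is continuous as a function of $(w_1,\dots,w_m)$, then there are $K_1,\dots,K_{2^m}\in\mathcal K$ that partition $\mathbb R^d$ up to a null set and satisfy $\mathcal I(K_1)=\dots=\mathcal I(K_{2^m})$.*

For a convex body $P$, let $z_P$ and $C_P$ be the mean and the covariance matrix of $g\sim\mu$ conditioned on $g\in P$.

**Lemma 2.2.** *Let $1\le r\le d-2$, let $f:\mathbb R^d\to\mathbb R^r$ be continuous, and let $D,\delta$ be as above. Up to a null set, $D$ has a finite partition into convex bodies $P$, each within distance $\delta$ of an $(r+1)$-dimensional affine subspace, such that $f(z_P)$ is the same for all $P$.*

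*Proof.* Apply Theorem 2.1 with $\ell=r+1$ and
$$
\mathcal I(K)=\mu(K\cap D)\cdot\big(1,f(z_{K\cap D})\big),
$$
interpreted as $0$ when $\mu(K\cap D)=0$. If $w'\to w$, then the indicator of $H(w')$ converges to that of $H(w)$ almost everywhere. Hence $\mu(K\cap D)$ and $\int_{K\cap D}x\,d\mu$ are continuous in $(w_1,\dots,w_m)$. This gives the continuity of $\mathcal I$ wherever $\mu(K\cap D)>0$. At the remaining points, continuity holds because $f$ is bounded on $D$.

Equality of the first coordinates shows that all the sets $P=K_i\cap D$ have the same positive measure. Equality of the other coordinates then shows that the values $f(z_P)$ coincide. ∎

The Brascamp–Lieb inequality [BL76] implies that a Gaussian $\mathcal N(w,I)$ conditioned on a convex body has covariance at most $I$. In particular, $C_P\preceq I$. The Hessian of
$$w\mapsto\log\mathbb E\big[e^{\langle w,g-z_P\rangle}\mid g\in P\big]$$
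is also such a covariance matrix. This function and its gradient vanish at $0$, so the function is at most $\|w\|^2/2$. Markov's inequality gives
$$
\Pr\big[\langle g-z_P,y\rangle\le-h\mid g\in P\big]\le e^{-h^2/(2b^2)}\qquad\text{for }h\ge0,\ \|y\|\le b.\tag{5}
$$

### 2.2 A fixed embedding

*Proof of Theorem 1.8(1).* Put $h=b\sqrt{2\log(d/\eta)}$. By Eq. (4), we have $\Sigma\ne0$, and there is $\delta>0$ with
$$
(\theta+h)^2<\sum_{k>r+1}\lambda_k(\Sigma)-\sqrt{2/\eta}\,\|\Sigma\|_F-\delta^2\operatorname{tr}\Sigma.\tag{6}
$$
As in [HHM22], we obtain a continuous map from $\psi$ by taking a weighted sum:
$$
f(z)=\sum_{y\in Y}\ \sum_{s=\pm1}\big(s\langle z,y\rangle-\theta-h\big)_+\,s\,\psi(y).\tag{7}
$$
Choose a ball $D$ with $\mu(D)\ge1-\eta$ and apply Lemma 2.2. Let $v$ be the common value of $f(z_P)$. Call a part $P$ *good* if $\|z_P\|_\Sigma>\theta+h$.

**Most parts are good.** The quadratic form of $C_P$ is at most $\delta^2$ on the unit vectors of a subspace of codimension $r+1$. Therefore $\lambda_k(C_P)\le\delta^2$ for $k>r+1$. Since $C_P\preceq I$, von Neumann's trace inequality yields
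$$
\operatorname{tr}(\Sigma C_P)\le\sum_{k\le r+1}\lambda_k(\Sigma)+\delta^2\operatorname{tr}\Sigma.
$$
Let $e_P=\mathbb E\big[\|g\|_\Sigma^2\mid g\in P\big]=\|z_P\|_\Sigma^2+\operatorname{tr}(\Sigma C_P)$. If $P$ is not good, then Eq. (6) gives
$$
e_P<\operatorname{tr}\Sigma-\sqrt{2/\eta}\,\|\Sigma\|_F.
$$
On the other hand, $\|g\|_\Sigma^2$ has mean $\operatorname{tr}\Sigma$ and variance $2\|\Sigma\|_F^2$. By Jensen's inequality,
$$
\sum_P\mu(P)(e_P-\operatorname{tr}\Sigma)^2\le2\|\Sigma\|_F^2.
$$
Thus the parts that are not good have total measure at most $\eta$.

**Few points matter on each part.** Let $P$ be good. By Eq. (3), at least one weight in Eq. (7) is positive at $z=z_P$. Hence $v$ is a positive multiple of a convex combination of the vectors $s\psi(y)$ with $s\langle z_P,y\rangle>\theta+h$. By Carathéodory's theorem, there is a nonempty set $T_P$ of at most $r+1$ such pairs $(y,s)$ for which
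$$
v=\sum_{(y,s)\in T_P}c_{y,s}\,s\,\psi(y),\qquad c_{y,s}>0.\tag{8}
$$
Define
$$
G=\bigcup_{P\text{ good}}\big\{x\in P:\ s\langle x,y\rangle>\theta\text{ for all }(y,s)\in T_P\big\}.
$$
By Eq. (5), each pair in $T_P$ excludes at most an $\eta/d$ fraction of the measure of $P$. Accounting also for the complement of $D$ and the parts that are not good, we obtain $\mu(G)\ge1-3\eta$.

**Antipodal points.** Suppose that $x\in G$ is realized with witness $u$. For the corresponding part $P$, we have $s\langle u,\psi(y)\rangle>0$ for all $(y,s)\in T_P$. By Eq. (8), $\langle u,v\rangle>0$.

Now $-x$ is realized with witness $-u$. If $-x$ also belonged to $G$, the same reasoning would give $\langle-u,v\rangle>0$, a contradiction. Hence no point of $G\cap(-G)$ is realized, and this set has measure at least $1-6\eta$. ∎

### 2.3 All embeddings at once

We use the counting of order types due to Goodman and Pollack [GP86] and Alon [Alo86]. It rests on Warren's theorem [War68]: if $m\ge\ell$, then $m$ real polynomials of degree at most $r$ in $\ell$ variables attain at most $(4erm/\ell)^\ell$ sign patterns in $\{-1,1\}^m$.

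*Proof of Theorem 1.8(2).* Add dummy columns consisting only of $*$'s, so that $\psi$ is a list of exactly $n$ vectors in $\mathbb R^r$. There are finitely many partial sign patterns on these columns, and realizing one is an open condition on $\psi$. After a perturbation that preserves all realized patterns, we may therefore assume that any $r$ of the $n$ vectors are linearly independent.

By the separation theorem, $x$ fails to be realized exactly when $0$ lies in the convex hull of the vectors $\operatorname{sgn}\langle x,y\rangle\,\psi(y)$ with $|\langle x,y\rangle|>\theta$. By Carathéodory's theorem and general position, this happens exactly when some $r+1$ of these vectors have a linear dependency with positive coefficients. By Cramer's rule, the set of realized vectors thus depends only on the signs of the $\binom nr$ determinants formed from $\psi$.

These determinants are polynomials of degree $r$ in $nr$ variables. Pad their list with constant polynomials to length $rn^r$. Warren's theorem bounds the number of possible realized sets by
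$$
(4e\,r\,n^{r-1})^{nr}\le n^{2nr^2}.
$$
By part (1), each of these sets has measure at most $6\eta$. By Hoeffding's inequality, it contains $7\eta M$ or more of the $g_i$ with probability at most $e^{-2\eta^2M}$. A set of rows of sign-rank at most $r$ is realized by a single $\psi$, so a union bound finishes the proof. ∎

## 3 Proof of Theorem 1.6

By the singular value decomposition of $\Sigma_1^{1/2}\Sigma_2^{1/2}$, we may assume that $x_i\sim\mathcal N(0,I)$ and $y_j\sim\mathcal N(0,\Lambda)$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The theorem follows from Eq. (1) and Claims 3.2 and 3.4 below. We write $\varphi$ for the standard normal density.

### 3.1 Upper bound

After we remove the principal components, a small number of residual entries may still exceed $\theta$. We correct them using the classical estimate for the Kolmogorov widths of a Euclidean ball.

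**Theorem 3.1** (Garnaev–Gluskin [GG84]). *There is an absolute constant $C_0$ such that for all $N,k\ge1$, some subspace $V\subseteq\mathbb R^N$ of dimension at most $k$ satisfies*
$$
\min_{w'\in V}\|w-w'\|_\infty\le C_0\sqrt{\frac{\log(eN)}{k}}\,\|w\|\qquad\text{for all }w\in\mathbb R^N.
$$

**Claim 3.2.** *For every $\theta\ge0$, with probability at least $1-2/M$,*
$$\mathbf{rk}_\theta(B)\le R((1-\varepsilon)\theta)+O(\varepsilon^{-2}\log M).$$

*Proof.* Set
$$
r=R((1-\varepsilon)\theta),\quad t^2=\sum_{k>r}\lambda_k,\quad a=\sqrt{2\log N},\quad\delta=\frac\varepsilon3,\quad m=\lceil4\delta^{-2}\log M\rceil.
$$
Then $ta\le(1-\varepsilon)\theta$. Let $E_{ij}=\sum_{k>r+m}x_{ik}y_{jk}$, so that $B-E$ has rank at most $r+m$. If $\sum_{k>r+m}\lambda_k=0$, we are done. Otherwise, the $i$-th row of $E$ equals $\sigma_i\xi_i$, where
$$
\sigma_i=\Big(\sum_{k>r+m}\lambda_kx_{ik}^2\Big)^{1/2}
$$
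and $\xi_i$ is a standard Gaussian vector in $\mathbb R^N$.

For $k>r+m$, we have $\lambda_k\le t^2/m$. Thus $\sigma_i$ is a $(t/\sqrt m)$-Lipschitz function of $x_i$ with mean at most $t$. Gaussian concentration gives
$$
\Pr[\sigma_i>(1+\delta)t]\le e^{-\delta^2m/2}\le M^{-2}.
$$

Let $w_i$ be the difference between $\xi_i$ and its nearest point in $[-a,a]^N$. Then
$$
\mathbb E\|w_i\|^2=2N\int_0^\infty u^2\varphi(a+u)\,du\le Ne^{-a^2/2}=1.
$$
Since $\|w_i\|$ is a $1$-Lipschitz function of $\xi_i$, it exceeds $1+2\sqrt{\log M}$ with probability at most $M^{-2}$. Hence, with probability at least $1-2/M$, all rows satisfy $\sigma_i\le(1+\delta)t$ and $\|w_i\|\le3\sqrt{\log M}$.

Apply Theorem 3.1 with dimension $\lceil9C_0^2\delta^{-2}\log M\rceil$. As $\log(eN)\le a^2$, there are $w_i'\in V$ with $\|w_i-w_i'\|_\infty\le\delta a$. Consequently,
$$
\|\sigma_i\xi_i-\sigma_iw_i'\|_\infty\le(1+\delta)^2ta\le\theta.
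$$
Adding the matrix with rows $\sigma_iw_i'$ to $B-E$ gives the required approximation, of rank at most $r+m+\dim V$. ∎

### 3.2 Lower bound

To verify Eq. (3), we use the $\varepsilon$-net theorem for affine half-spaces, whose VC dimension is $d+1$.

**Theorem 3.3** (see [BEHW89]). *Let $\nu$ be a probability measure on $\mathbb R^d$, let $D$ be a fixed ball, and let $n\ge8/p$. With probability at least $1-2(2n+1)^{d+1}2^{-pn/2}$, a set of $n$ independent samples from $\nu$ meets $H\cap D$ for every affine half-space $H$ with $\nu(H\cap D)\ge p$.*

**Claim 3.4.** *If $C=C(\varepsilon)$ is large enough and $\theta\ge C\sqrt{\log d}$, then with probability at least $1-2/N$,*
$$\mathbf{rk}_\pm(\operatorname{sgn}_\theta(B))\ge(1-\varepsilon)R((1+\varepsilon)\theta)-C\log N.$$

*Proof.* Let $\delta=\varepsilon/10$ and $s=R((1+\varepsilon)\theta)-1\le d-1$. We may assume that $s+1>C\log N$, since otherwise the claim is trivial. In particular, $s\ge\log N$. By the definition of $R$,
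$$
T:=\sum_{k>s}\lambda_k>\frac{(1+\varepsilon)^2\theta^2}{2\log N}.\tag{9}
$$
Since $T\le1$, this forces $N\ge d^{C^2/2}$. By increasing $C$, we may thus assume that $d\le N^{\delta/10}$, and that $s$ and $N$ exceed any prescribed function of $\varepsilon$. Define
$$
\Sigma_0=\operatorname{diag}\big(\min\{\lambda_k,\lambda_s\}\big)_{k\le d},\qquad a=(1-\delta)\sqrt{2\log N},\qquad n=\lfloor N^{1-\delta}\rfloor.
$$
We apply Theorem 1.8 with
$$
Y=\{y_j:j\le n,\ \|y_j\|\le4\},\quad\Sigma=a^2\Sigma_0,\quad b=4,\quad\eta=\tfrac18,\quad r=\lfloor(1-\varepsilon/2)s\rfloor-1.
$$
Note that $1\le r\le d-2$.

**Verifying Eq. (3).** Fix $z$ with $\|z\|_{\Sigma_0}>0$, and let $w=\Sigma_0z/\|z\|_{\Sigma_0}$. Then
$$
\langle z,w\rangle=\|z\|_{\Sigma_0},\qquad ww^{\mathsf T}\preceq\Sigma_0\preceq\Lambda,\qquad\|w\|^2\le\lambda_s\le\frac1s\le\frac1{\log N}.
$$
We can therefore write $y\sim\mathcal N(0,\Lambda)$ as $\xi w+y'$, where $\xi$ is standard normal and $y'$ is an independent centered Gaussian vector with $\mathbb E\|y'\|^2\le1$. By Markov's inequality and symmetry, with probability at least $3/8$ we have both $\|y'\|\le2$ and $\langle z,y'\rangle\ge0$. If also $\xi\in[a,a+1]$, then
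$$
\langle z,y\rangle\ge\|z\|_\Sigma\qquad\text{and}\qquad\|y\|\le\sqrt2+2<4,
$$
where we used $a+1\le\sqrt{2\log N}$. Since $a^2/2\le(1-3\delta/2)\log N$ and $N$ is large, these two inequalities hold with probability at least
$$
\tfrac38\varphi(a+1)\ge p:=N^{-1+5\delta/4}.
$$
We have $pn\ge N^{\delta/4}/2$ and $d\le N^{\delta/10}$. By Theorem 3.3, Eq. (3) holds for all $z$ simultaneously with probability at least $1-1/N$.

**Verifying Eq. (4).** Put
$$
T'=\sum_{k>r+1}\lambda_k(\Sigma_0)=(s-r-1)\lambda_s+T.
$$
Then $T'\ge T$ and $T'\ge\frac\varepsilon2(s\lambda_s+T)$. It follows that
$$
\|\Sigma_0\|_F^2\le\lambda_s(s\lambda_s+T)\le\frac{(s\lambda_s+T)^2}{s}\le\frac{4T'^2}{\varepsilon^2s}.
$$
As $s$ is large, Eq. (9) shows that the right side of Eq. (4) is at least
$$
a^2\Big(1-\frac8{\varepsilon\sqrt s}\Big)T'\ \ge\ (1-\delta)^2a^2T\ >\ (1-\delta)^4(1+\varepsilon)^2\theta^2\ \ge\ (1+\varepsilon/2)^2\theta^2.
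$$
The left side is $(\theta+4\sqrt{2\log(8d)})^2$, which is at most $(1+\varepsilon/2)^2\theta^2$ for large $C$.

The rows are independent of $Y$, and $2nd^2\log n\le2N^{1-4\delta/5}\log N$ while $M\ge N$. So Theorem 1.8(2) fails with probability at most $1/N$. When it holds, the sign-rank is at least $r+1\ge(1-\varepsilon)(s+1)$. ∎

## 4 Proofs of Theorems 1.2 and 1.3

For a fixed unit vector $z$, a uniform $y\in\mathbf S^{d-1}$, and $t\in[0,1]$, we use the standard cap estimate
$$
\frac1{\pi d}(1-t^2)^{(d-1)/2}\le\Pr[\langle z,y\rangle\ge t]\le\frac12(1-t^2)^{(d-1)/2}.\tag{10}
$$
Throughout this section, $x_i=g_i/\|g_i\|$ and $y_j=g_j'/\|g_j'\|$ for independent standard Gaussian vectors $g_i,g_j'$.

*Proof of Theorem 1.3(1).* We may assume $\rho>\varepsilon$, so that $\gamma^2=(1-\rho)\tau^2$. Let $\delta=\varepsilon/6$, $n=\lfloor N^{1-\delta}\rfloor$, and $t^2=(1-2\delta)\tau^2$. We apply Theorem 1.8 with $M=N$ and
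$$
Y=\{y_1,\dots,y_n\},\quad\Sigma=t^2I,\quad b=1,\quad\eta=\frac\varepsilon{14},\quad\theta=(1+\delta)\gamma\sqrt d,\quad r=\lceil(\rho-\varepsilon)d\rceil.
$$
For large $d$, we have $1\le r\le d-2$.

Bernoulli's inequality gives $1-t^2\ge(1-\tau^2)^{1-2\delta}$. By Eq. (10), every cap $\{y:\langle z,y\rangle\ge t\}$ has measure at least $p=N^{-1+2\delta}/(\pi d)$. Since $d=N^{o(1)}$, we have $pn=N^{\delta-o(1)}$, and Theorem 3.3 shows that $Y$ meets all these caps with high probability. This is Eq. (3).

Next, $\tau^2d\ge\min\{d/2,\log N\}=\omega(\log d)$. After division by $\tau^2d$, the left side of Eq. (4) is
$$
\big((1+\delta)\sqrt{1-\rho}+o(1)\big)^2\le1-\rho+3\delta+o(1),
$$
and the right side is
$$
(1-2\delta)\big(1-\rho+\varepsilon-o(1)\big)\ge1-\rho+4\delta-o(1).
$$
Thus Eq. (4) holds for large $d$. Moreover, $nd^2\log n=o(N)$. Hence, with high probability, every $\varepsilon N/2$ or more rows of $\operatorname{sgn}_\theta((\langle g_i,y_j\rangle)_{i,j})$ have sign-rank greater than $r$.

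With high probability, all but $\varepsilon N/2$ indices $i$ satisfy $\|g_i\|\le(1+\delta)\sqrt d$. For these indices, $|\langle g_i,y_j\rangle|>\theta$ implies $|\langle x_i,y_j\rangle|>\gamma$, and the signs agree. Every set of at least $\varepsilon N$ rows of $\mathbb G^d_\gamma[N]$ contains at least $\varepsilon N/2$ such rows, and so has sign-rank greater than $r$. ∎

*Proof of Theorem 1.3(2).* We may assume $\rho+\varepsilon<1$. Let $Q$ be the projection that sets the first $\lfloor(\rho+\varepsilon)d\rfloor$ coordinates to zero. Keeping only those first coordinates preserves all valid signs in row $i$, provided that $|\langle Qx_i,y_j\rangle|\le\gamma$ for all $j$.

For a fixed $i$, with probability $1-o(1)$,
$$
\|Qx_i\|^2\le1-\rho-\varepsilon/2\le(1-\varepsilon/2)\gamma^2/\tau^2.
$$
Condition on such an $x_i$, and put $t^2=(1+\varepsilon/2)\tau^2$. The event $|\langle Qx_i,y_j\rangle|>\gamma$ requires the component of $y_j$ along $Qx_i$ to exceed $t$ in absolute value. This is impossible if $t\ge1$. Otherwise, Eq. (10) and Bernoulli's inequality bound its probability by
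$$
(1-t^2)^{(d-1)/2}\le(1-\tau^2)^{(1+\varepsilon/2)(d-1)/2}=N^{-(1+\varepsilon/2)(1-1/d)}=o(1/N).
$$
Each row is therefore preserved with probability $1-o(1)$, and Markov's inequality completes the proof. ∎

*Proof of Theorem 1.2.* Write $\alpha_d=(1-\gamma^2d/(2\log N))_+$. Since $\log N=o(d)$, we have $\tau^2=(2+o(1))(\log N)/d$ and $\rho=\alpha_d+o(1)$. The lower bound follows from Theorem 1.3(1).

For the upper bound, fix $\varepsilon\in(0,1)$ and let $B_{ij}=\langle g_i,g_j'\rangle/\sqrt d$. This is the model of Theorem 1.6 with all $\lambda_k=1/d$. Since $\log N=o(d)$, with high probability all $2N$ Gaussian vectors have norm at least $(1-\varepsilon)\sqrt d$. Every valid entry of $\mathbb G^d_\gamma[N]$ is then valid, with the same sign, in $\operatorname{sgn}_\theta(B)$ for $\theta=(1-\varepsilon)^2\gamma\sqrt d$. By Claim 3.2, with high probability the sign-rank is at most
$$
\Big(1-(1-\varepsilon)^6\frac{\gamma^2d}{2\log N}\Big)_+d+O(\varepsilon^{-2}\log N)\le(\alpha_d+6\varepsilon+o(1))d.
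$$
Since $\varepsilon$ is arbitrary, the first assertion follows.

Finally, by Eq. (10), the expected number of valid entries in a row is $N^{1+o(1)}(1-\gamma^2)^{(d-1)/2}$. If this equals $N^{\alpha+o(1)}$, then $\gamma\to0$ and $\gamma^2d/2=(1-\alpha+o(1))\log N$. Hence $\alpha_d\to\alpha$. ∎

## 5 The $\mathbb Z_2$-index of $\mathbb G^d_\gamma[N]$

We recall the definition from [FHV26]. A *signed row* $(i,s)$ of $A$, with $s=\pm1$, determines the set of signed columns $\{(j,sA_{ij}):A_{ij}\ne*\}$. The subsets of these sets form a simplicial complex, on which $\mathbb Z_2$ acts by reversing signs. The index $\operatorname{ind}(A)$ is the least $m$ for which this complex has a continuous odd map to $\mathbf S^m$.

*Proof of Proposition 1.5.* By Eq. (10), with high probability all distinct rows satisfy $|\langle x_i,x_{i'}\rangle|\le3\sqrt{(\log N)/d}=o(1)$. Condition on such rows and fix $k$ of them. If a column $y$ is valid in all $k$, then $\langle\sum_is_ix_i,y\rangle>k\gamma$ for some signs $s_i$. Since $\|\sum_is_ix_i\|^2=k+o(1)$, this has probability at most
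$$
2^ke^{-(1-o(1))k\gamma^2d/2}=N^{-(1-\alpha)k+o(1)}.
$$
The expected number of $k\times k$ submatrices without a $*$ is thus at most $N^{2k-(1-\alpha)k^2+o(1)}=o(1)$.

Suppose that there is no such submatrix. The bound on the index is an analogue of the $K_{\ell,m}$-theorem for box complexes [CLSW04]. For a nonempty simplex $\sigma$, let $T(\sigma)$ be the set of signed rows whose sets contain $\sigma$. Each row occurs in $T(\sigma)$ with at most one sign. Label $\sigma$ by a signed basis vector of $\mathbb R^{2k-2}$ as follows.

- If $|\sigma|<k$, use $\pm e_{|\sigma|}$, with the sign of the first column in $\sigma$.
- If $|\sigma|\ge k$, then $1\le|T(\sigma)|<k$. Use $\pm e_{k-1+|T(\sigma)|}$, with the sign of the first row in $T(\sigma)$.

This labeling is odd. If $\sigma\subseteq\sigma'$ are labeled on the same coordinate, then either $\sigma=\sigma'$ or $T(\sigma)=T(\sigma')$, so their labels agree. The affine extension to the barycentric subdivision therefore avoids the origin. Normalizing it gives an odd map to $\mathbf S^{2k-3}$. ∎

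## 6 Concluding remarks

Our results leave two ranges of $N$ without a sharp answer. For exponential $N$, Theorem 1.3 determines the sign-rank only after a small fraction of the rows has been removed. For polynomial $N$, the term $\sqrt{\log d}$ in Eq. (4) and the union bound over order types both affect the leading constant.

**Question 6.1.** *Fix $c>1$ and let $N=d^c$. Is it true that, with high probability,*
$$
\mathbf{rk}_\pm(\mathbb G^d_\gamma[N])=\Big(1-\frac{\gamma^2d}{2\log(N/d)}\Big)_+d+o(d)\,?
$$

Theorem 1.8 asks little of the columns, but its proof depends on the behavior of the Gaussian measure under conditioning on convex sets. The uniform measure on the discrete cube does not share this behavior, so the sharp result for Gap Hamming Distance remains open.

**Question 6.2.** *Does Theorem 1.2 hold when the rows and columns are sampled from $\{\pm1/\sqrt d\}^d$?*
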